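# Finite-Sample Confidence Radius for Maximum Entropy Learning from Multi-Instance Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence-constrained maximum entropy (CME) fits a density with $m$ features to each of $N$ bags and searches a Kullback–Leibler (KL) ball around the fitted densities. Behmardi, Briggs, Fern and Raich proposed the radius $aNm/2$ for confidence $1-1/a$, by a large-sample argument. We give finite-sample radii in which the factor $a$ becomes an additive multiple of $\log a$. For polynomial and random Fourier features on a ball in $\mathbb R^d$, the leading term $Nm/2$ is valid with order $m^{1+1/(2d)}\log m$ instances per bag, for any number of bags. On an interval we cover every bag size $n\ge2m$ and determine the radius asymptotically. For uniform instances, each bag contributes $m/2+m^4/(192n^2)$. The second term comes from narrow spikes of the fitted density, and it makes $m^{3/2}$ the critical bag size for the original radius.

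## I. Introduction

In multi-instance data each object is a bag of instances, such as the patches of an image. Behmardi et al. [1] summarize the $i$th bag, which has $n_i$ instances, by a maximum entropy density $p_{\hat\lambda_i}$ with $m$ features. They then seek a low-rank parameter matrix inside a confidence set. Their main theorem specifies this set by

$$\Pr\Big(\sum_{i=1}^N n_iD(p_{\hat\lambda_i}\|p_{\lambda_i})\ge\frac{aNm}{2}\Big)\le\frac1a.\tag{1}$$

The proof discards a cubic remainder and applies Markov's inequality. It does not say how large the bags must be, and at 99% confidence the radius is one hundred times the limiting mean.

Each summand in (1) is a log-likelihood ratio, which tends to $\chi_m^2/2$ for fixed $m$ [2]. For growing $m$, Barron and Sheu [3] obtain KL error of order $m/n$ when $m^3/n\to0$ for polynomials, and when $m^2/n\to0$ for splines and trigonometric series. Portnoy [4] obtains the chi-square approximation when $m^{3/2}/n\to0$, under moment conditions that are uniform over directions. Finite-sample quadratic expansions appear in [5], [6], where a nearly linear sample size requires further regularity, such as subgaussian tails near the true parameter. Such conditions degenerate for polynomials, since a normalized polynomial of degree $m$ can have a fourth moment of order $m^2$. Bounds valid at all sample sizes are known for multinomials [7], and for logistic regression and one-parameter families [8].

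In this paper we treat bags that are too small for a quadratic expansion. A polynomial that is bounded at $n$ evenly spread points can be exponentially large between the points near the boundary. This was quantified by Coppersmith and Rivlin [9], and through constrained equilibrium measures by Rakhmanov [10] and Kuijlaars [11]. We show that the likelihood exploits this freedom. The log-density can have spikes of height about $m^2/n$ at about $m^2/n$ instances.

The contributions are: 1) a finite-sample version of (1) with exponential tails and leading constant arbitrarily close to $1/2$; 2) the sufficient bag size $m^{1+1/(2d)}\log m$ for the random Fourier features used in [1] and for polynomials; 3) on an interval, a radius valid for all $N$, all $a$ and all $n_i\ge2m$; and 4) the exact asymptotic radius on an interval, together with a lower bound on its dependence on $a$.

## II. Problem statement

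Let $\mathcal X\subset\mathbb R^d$ be a convex body. Let $\phi=[\phi_1,\dots,\phi_m]^T$ be bounded features such that $\mathcal V=\operatorname{span}(1,\phi_1,\dots,\phi_m)$ has dimension $m+1$ in $L^2(\mathcal X)$. Put $p_\lambda=\exp(\lambda^T\phi-Z(\lambda))$, where $Z(\lambda)$ normalizes the density. The bags are independent, and bag $i$ consists of $n_i\ge2$ i.i.d. instances $x_{ij}$ from $p_{\lambda_i}$. Define

$$L_i=\sup_\lambda\sum_{j=1}^{n_i}\log\frac{p_\lambda(x_{ij})}{p_{\lambda_i}(x_{ij})},\qquad T=\sum_{i=1}^NL_i,\qquad n_*=\min_in_i.\tag{2}$$

When the maximum likelihood (ML) estimate exists, $L_i=n_iD(p_{\hat\lambda_i}\|p_{\lambda_i})$. The goal is to find the smallest radius $\epsilon$ with $\Pr(T\ge\epsilon)\le1/a$.

We write $\|\cdot\|$ for the supremum norm on $\mathcal X$ and $\mathcal P_k$ for the polynomials of total degree at most $k$. The features are *polynomial* if $\mathcal V=\mathcal P_k$ for some $k$. They are *Fourier* if they are $\cos(g_l^Tx)$ and $\sin(g_l^Tx)$ for $l\le m/2$. We use two assumptions.

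*Assumption 1:* $1/b\le\operatorname{vol}(\mathcal X)\,p_{\lambda_i}\le b$ on $\mathcal X$ for every $i$.

*Assumption 2:* $\mathcal X$ is the unit ball, and for some integer $k$ with $3m^{1/d}\le k\le bm^{1/d}$,

$$\min_{q\in\mathcal P_k}\|f-q\|\le e^{-4k}\|f\|\quad\text{for all }f\in\mathcal V.\tag{3}$$

With $b$ large enough in terms of $d$, Assumption 2 holds for polynomial features. It also holds with probability at least $1-1/m$, for large $m$, when the $g_l$ are i.i.d. $\mathcal N(0,I)$ as in [1], [12] (see Lemma 3). All other probabilities are conditional on the frequencies.

Throughout, $\eta\in(0,1)$ is arbitrary, and $c,C$ are positive constants that depend only on $\eta$, $b$ and $d$.

## III. Confidence bounds for maximum entropy

### A. Instances in $\mathbb R^d$

Define the leverage
$$K=\max_i\ \sup_{0\ne f\in\mathcal V}\frac{\|f\|^2}{E_{p_{\lambda_i}}[f^2]}.$$
The appendix of [1] assumes $\|\phi_l\|\le1$ and $\operatorname{Cov}_{p_\lambda}[\phi]\succeq c_0I$ for all $\lambda$. These cannot both hold, because $Z$ grows at most linearly when $\phi$ is bounded. If the covariance bound is imposed only at the true parameters, then $K\le1+4m/c_0$.

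**Theorem 1.** *Let $a>1$, and suppose that $n_i\ge CK\log n_i$ for all $i$.*

*(a) For arbitrary bounded features,*
$$\Pr\Big(T\ge(1+\eta)\frac{Nm}2+C\log a\Big)\le\frac1a+\sum_ie^{-cn_i/K}.$$

*(b) For polynomial or Fourier features under Assumption 1, $\mathbb ET\le(1+\eta)Nm/2$ and*
$$\Pr\Big(T\ge(1+\eta)\frac{Nm}2+C\Big(1+\frac{Km^2\log n_*}{n_*}\Big)\log a\Big)\le\frac1a.\tag{4}$$

*(c) If Assumption 2 also holds, then (b) is true with $K$ replaced by $m^{1+1/(2d)}$, both in (4) and in the condition on $n_i$.*

(For proof, see Appendix C.) For polynomials on the ball, $K$ has order $m^{1+1/d}$. Part (c) therefore applies to bags with far fewer than $K$ instances.

### B. Instances on an interval

For $d=1$ we can go down to twice as many instances as features.

**Theorem 2.** *Let $\mathcal X=[-1,1]$ and let Assumption 1 hold. Let the features be polynomial, or Fourier with $\max_l|g_l|\le2m$. For all $N$, all $n_i\ge2m$ and all $a>1$, we have $\Pr(T\ge\epsilon)\le1/a$, where*

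$$\epsilon=(1+\eta)\frac{Nm}2+C\sum_{i=1}^N\frac{m^4}{n_i^2}+C\Big(1+\frac{m^2\log m}{n_*}\Big)\log a.\tag{5}$$

(For proof, see Appendix D.) No separation of the frequencies and no bound on the covariance are needed.

### C. Exact radius

The next theorem identifies the constant in the second term of (5). It also shows that the factor $m^2/n_*$ in the third term is necessary. Put

$$\mu_i=\frac m2+\frac{m^4}{1536\,n_i^2}\Big(\frac1{p_{\lambda_i}(-1)^2}+\frac1{p_{\lambda_i}(1)^2}\Big).\tag{6}$$

**Theorem 3.** *Let $\mathcal X=[-1,1]$, $m\to\infty$ and $n_*/m\to\infty$, with $N$ varying arbitrarily. Let the features be polynomial, or Fourier with $\max_l|g_l|=o(m)$. Suppose that all the true densities satisfy Assumption 1 with a fixed $b$ and have a fixed modulus of continuity.*

*(a) $T/\sum_i\mu_i\to1$ in $L^1$, and hence in probability.*

*(b) If $n_*\le m^2$ and $1\le\log a=o(n_*)$, then for large $m$,*
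$$\Pr\Big(T\ge c\sum_i\mu_i+c\,\frac{m^2}{n_*}\log a\Big)>\frac1a.$$

(For proof, see Appendix E.) Standard Gaussian frequencies satisfy the hypothesis almost surely. For $\lambda_i=0$, formula (6) reads $m/2+m^4/(192n_i^2)$.

### D. Discussion

With the radius in (4) or (5), the true matrix $\Lambda=[\lambda_1,\dots,\lambda_N]$ is feasible for CME with probability at least $1-1/a$. On that event the CME solution has rank at most that of $\Lambda$. In the range of Theorem 3(b), the radius (5) is optimal up to a constant factor and the factor $\log m$ in its last term.

Now take $n_i=n$ in the setting of Theorem 3. Inequality (1) holds for every fixed $a>1$ and all large $m$ if and only if $n/m^{3/2}\to\infty$. If $m\ll n\ll m^{3/2}$, its left side tends to one for every fixed $a$. The exponent $3/2$ also appears in [4] and [8], where it governs errors on the fluctuation scale $\sqrt m$. Here it governs the leading order of the statistic.

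## IV. Conclusion

We gave finite-sample confidence radii for CME with exponential tails. On an interval we found the exact asymptotic radius, which adds a boundary term to the classical $m/2$ per bag.

Several questions remain. We have not shown that the exponent $1+1/(2d)$ is optimal for $d\ge2$, nor that the factor $\log m$ in (5) is needed. The constants $C$ were not evaluated, and they depend on the density bound $b$.

## Appendix A: Proof of probability bounds for a single bag

We fix one bag and drop its index. Let $P$ be the law of an instance, $p$ its density, and $P_n$ the empirical measure. Put $\kappa=m^2/n$. It suffices to prove each statement for small $\eta$, with a fixed multiple of $\eta$ in place of $\eta$. The outline for the upper bounds is:

- split the fitted log-density into an interior part and a boundary part;
- bound the interior part by a quadratic form;
- bound the boundary part by a covering argument.

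### A. Exponential moments and splitting

Write $Y\in\mathcal E(\mu,B)$ if $Y\ge0$ and $\mathbb Ee^{Y/B}\le e^{\mu/B}$. This implies $\mathbb EY\le\mu$ and $\Pr(Y\ge\mu+Bt)\le e^{-t}$, and it persists when $B$ increases.

A sum of independent variables in $\mathcal E(\mu_i,B_i)$ lies in $\mathcal E(\sum\mu_i,\max B_i)$. Thus it is enough to treat one bag. Without independence, Hölder's inequality places the sum in $\mathcal E(\sum\mu_i,\sum B_i)$. Conversely, if $Y\ge0$ and $\Pr(Y>\mu+Bt)\le Ce^{-t}$ for all $t\ge0$, then $Y\in\mathcal E(\mu+C'B,2B)$.

For bounded $f$ put
$$F(f)=\sum_jf(x_j)-nP(e^f-1)=n(P_n-P)f-nP(e^f-1-f).$$
Optimizing over an additive constant shows that $L=\sup_{\mathcal V}F$. The maximizer is $\hat f=\log(p_{\hat\lambda}/p)$, and $Pe^{\hat f}=1$. For any weight $v:\mathcal X\to[0,1]$, convexity gives $e^{vf}-1\le v(e^f-1)$, and likewise for $1-v$. Hence

$$L\le\sup_{v\mathcal V}F+F((1-v)\hat f).\tag{7}$$

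Let $\mathcal N$ be a deterministic finite set of bounded functions containing $0$. Suppose that some $u\in\mathcal N$ is within $1/n$ of $(1-v)\hat f$. Since $Pe^{(1-v)\hat f}\le2$, we have $F((1-v)\hat f)\le F(u)+5$. Also $\mathbb Ee^{F(u)}\le1$ for each fixed $u$. Therefore

$$L\le\sup_{v\mathcal V}F+\max_{\mathcal N}F+5,\qquad\max_{\mathcal N}F\in\mathcal E(\log|\mathcal N|,1).\tag{8}$$

Union bounds of this kind are standard for likelihood ratios [13]. We use the fact that a subset of a ball of radius $R\ge\varepsilon$ in a normed space of dimension $s$ has an $\varepsilon$-net of size at most $(3R/\varepsilon)^s$.

### B. Spaces with bounded leverage

**Lemma 1.** *Let $W$ be a finite-dimensional space on which $\|f\|^2\le\alpha Pf^2$. Let $\psi$ be the vector of an $L^2(P)$-orthonormal basis, and let $m'\ge\max(1,\operatorname{tr}\operatorname{Cov}\psi)$. If $n\ge C\alpha\log n$, there is an event $\mathcal A$ with*
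$$\Pr(\mathcal A^c)\le e^{-cn/\alpha},\qquad1_{\mathcal A}\sup_WF\in\mathcal E((1+\eta)m'/2,C).$$

*Proof.* Let $\varepsilon$ be a small multiple of $\eta$, and let $t_0=\varepsilon^2n/(8\alpha)$. Put $\xi=(P_n-P)\psi$ and $w=\xi^T\psi$, so that $(P_n-P)f=P(wf)$ for $f\in W$.

The hypothesis says that $|\psi|^2\le\alpha$. Thus $w(x)$ is an average of centered variables bounded by $2\alpha$, with variance at most $\alpha$. Bernstein's tail inequality gives $\Pr(|w(x)|>\varepsilon)\le2e^{-2t_0}$ for each $x$. So $w_1=w1_{\{|w|>\varepsilon\}}$ satisfies $\mathbb EPw_1^2\le8\alpha^2e^{-2t_0}$. Hence $Pw_1^2\le n^{-2}$ except with probability $e^{-t_0}$.

On this event put $h=w-w_1+\Pi w_1$, where $\Pi$ is the orthogonal projection onto $W$. Then
$$\Pi h=w,\qquad\|h\|\le\varepsilon+\sqrt\alpha/n\le2\varepsilon,\qquad Ph^2\le|\xi|^2+n^{-2}.$$
For $f\in W$ we have $F(f)=nP[hf-(e^f-1-f)]$. Maximizing the integrand pointwise gives

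$$\sup_WF\le nP[(1+h)\log(1+h)-h]\le\frac{n|\xi|^2+1/n}{2(1-2\varepsilon)}.\tag{9}$$

We next use Bousquet's inequality [14]. Let $S$ be a sum of $n$ i.i.d. centered vectors with norm at most $R$ and covariance $\preceq I$. Then, with probability at least $1-e^{-t}$,
$$|S|\le(1+\varepsilon)\mathbb E|S|+\sqrt{2nt}+(1/3+1/\varepsilon)Rt.$$
With $R=2\sqrt\alpha$ and $t\le t_0$, this gives $\sqrt n|\xi|\le(1+\varepsilon)\sqrt{m'}+3\sqrt t$.

Let $\mathcal A$ be the event that (9) holds and that the last bound holds at $t=t_0$. Put $Y=1_{\mathcal A}\sup_WF$, $\mu=(1+\eta/3)m'/2$ and $X=Y-\mu$. Since $\mathbb En|\xi|^2\le m'$, we have $\mathbb EX\le0$. Moreover $\Pr(X>Ct)\le e^{-t}$ for all $t\ge0$, the probability being zero for $t>t_0$.

Choose $\theta\in[0,1]$ so that $X'=X_+-\theta X_-$ has mean zero. Then $X\le X'$ and $\mathbb E(\theta X_-)^2\le\mu\,\mathbb EX_+\le C\mu$. The inequality $e^x\le1+x+x^2e^{x_+}/2$ now gives $\mathbb Ee^{sX}\le1+Cs^2\mu$ for small $s>0$. Taking $Cs\le\eta/3$ completes the proof. ∎

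### C. A preliminary bound for small bags

**Lemma 2.** *Let the features be polynomial or Fourier, let Assumption 1 hold, and let $n\ge2m$. The ML estimate exists almost surely. For $t\ge0$, with probability at least $1-2e^{-t}$,*

$$L\le C\big(m^2+m\log n+(1+\kappa)t\big).\tag{10}$$

*If $t\le n$, then on the same event*

$$\max_j|\hat f(x_j)|\le Cn^3,\qquad\|\hat f\|\le e^{Cm}n^3.\tag{11}$$

*Proof.* Suppose that $f$ is a univariate polynomial of degree at most $m$, or a sum of $m+1$ exponentials with imaginary exponents. The Remez and Turán–Nazarov inequalities [15], [16] state that
$$\sup_I|f|\le(C|I|/|E|)^m\sup_E|f|$$
for every measurable subset $E$ of an interval $I$. Following [17], apply this on each ray from a maximizer of $|f|$ and integrate in polar coordinates. For $0\ne f\in\mathcal V$ and $\varepsilon\le1$ we obtain

$$P(|f|\le\varepsilon\|f\|)\le A\varepsilon^{1/m},\qquad A=A(b,d)\ge1.\tag{12}$$

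In particular, zero sets are null. So, almost surely, interpolation from $\mathcal V$ at any $m+1$ instances is uniquely solvable. The vector $P_n\phi$ is then interior to the convex hull of $\phi(\mathcal X)$, and the ML estimate exists.

Choose $m+1$ instances that maximize the absolute interpolation determinant. By Cramer's rule, their Lagrange basis functions are bounded by one at every instance. Suppose that one of them has norm above $1/\varepsilon$. Then a unit-norm function, determined up to sign by vanishing at $m$ instances, is bounded by $\varepsilon$ at the other $n-m$. By (12), this has probability at most $\binom nm(A\varepsilon^{1/m})^{n-m}$. For $\varepsilon=(4Ae^{2t/n})^{-m}$ the bound is at most $e^{-t}$. Outside this event,
$$\|f\|\le e^{Cm(1+t/n)}\max_j|f(x_j)|\quad\text{for all }f\in\mathcal V.$$

Let $\Gamma=\max(1,L,\max_j\hat f(x_j))$. Since $\sum_j\hat f(x_j)=L\ge0$, we have $\max_j|\hat f(x_j)|\le n\Gamma$. For each integer $l\ge1$, take a $1/n$-net of $\{f\in\mathcal V:Pe^f=1,\ \|f\|\le e^l\}$. Each member satisfies
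$$\mathbb E\Big[e^{\sum_jf(x_j)}+\sum_je^{f(x_j)}\Big]=n+1.$$
Apply Markov's inequality and a union bound over all the nets. Except with probability $e^{-t}$, we get $\Gamma\le Cm(l+\log n)+t$ whenever $\|\hat f\|\le e^l$. By the previous paragraph we may take $l\le C(m+mt/n+\log n)+\log\Gamma$. Since $Cm\log\Gamma\le\Gamma/2+Cm\log(2Cm)$, the right side of (10) bounds $\Gamma$. Both (10) and (11) follow. ∎

## Appendix B: Proof of approximation bounds for the features

### A. Fourier features and polynomials

**Lemma 3.** *Consider Fourier features on the unit ball, and let $\bar g=\max_l|g_l|$.*

*(i) If $d=1$ and $\bar g\le2m$, then (3) holds for every $k\ge Cm$.*

*(ii) Let $d=1$ and $\bar g=o(m)$. Fix $A>0$ and let $m$ be large. Every $f\in\mathcal V$ is within $e^{-Am}\|f\|$ of $\mathcal P_{\lceil(1+\eta)m\rceil}$. There is also a linear map $J:\mathcal P_{\lfloor(1-\eta)m\rfloor}\to\mathcal V$ with $\|Jq-q\|\le e^{-Am}\|q\|$.*

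*(iii) For i.i.d. $\mathcal N(0,I)$ frequencies and $m\ge C$, Assumption 2 holds with $b=b(d)$, with probability at least $1-1/m$.*

*Proof.* The absolute coefficients of $q\in\mathcal P_k$ sum to at most $C^k\|q\|$. For $d=1$ this follows from the bound $(1+\sqrt2)^k\|q\|$ on the unit disc [15]. For general $d$, apply that case in each variable on an inscribed cube. Let $f_k$ denote the Taylor polynomial of $f$ of degree $k$ at the origin.

Let $d=1$. Then $\mathcal V$ consists of the real solutions of $Q(d/dx)f=0$, where $Q(z)=z\prod_l(z^2+g_l^2)$. By Newton interpolation at the roots of $Q$, the coefficient of $z^j$ in $z^s\bmod Q$ has modulus at most
$$\sum_r\binom sr\binom rj\bar g^{\,s-j}\le\binom sj(2\bar g)^{s-j}.$$
The Taylor coefficients $c_0,\dots,c_m$ of $f\in\mathcal V$ can be prescribed freely, and the remaining ones therefore satisfy

$$|c_s|\le\sum_{j\le m}|c_j|\frac{(2\bar g)^{s-j}}{(s-j)!}.\tag{13}$$

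Put $\rho_s=\sum_{r>s}(2\bar g)^r/r!$. For every $\theta\ge1$ we have $\rho_s\le e^{2\bar g\theta}\theta^{-s}$. For $k\ge m$, (13) gives $\|f-f_k\|\le C^k\rho_{k-m}\|f_k\|$. This is at most $2C^k\rho_{k-m}\|f\|$ once $C^k\rho_{k-m}\le1/2$.

For $q\in\mathcal P_k$ with $k\le m$, let $Jq\in\mathcal V$ have the same Taylor coefficients as $q$ through order $m$. Then $\|Jq-q\|\le C^k\rho_{m-k}\|q\|$. Taking $\theta$ to be a large constant proves (i) and (ii).

For (iii), let $\Omega=\{0,\pm g_1,\dots,\pm g_{m/2}\}$ and $s=\lceil dm^{1/d}\rceil$, so that $\dim\mathcal P_s>m$. For each $l$ choose a unit-norm $Q_l\in\mathcal P_s$ that vanishes on $\Omega\setminus\{\pm g_l\}$ and is independent of $g_l$. Apply the polynomial form of (12), with exponent $1/s$, on the ball of radius $\log m$. With probability at least $1-1/m$, all $l$ satisfy
$$m^{-3}\le|g_l|\le\log m,\qquad|Q_l(g_l)|\ge m^{-3s}.$$
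The polynomial $Q_l(g)\,g_l^T(g+g_l)/(2|g_l|^2Q_l(g_l))$ equals one at $g_l$ and vanishes on the rest of $\Omega$. Its absolute coefficients sum to at most $m^{4s}$. Reflection gives the corresponding polynomial for $-g_l$. One minus the sum of all these polynomials serves for $0$.

Write $f=\sum_{g\in\Omega}c_ge^{ig^Tx}$. Substituting $-i\nabla$ into the polynomial for $g$ and applying it to $f$ at the origin yields $c_g$. For $k=28ds$ it follows that
$$\sum_g|c_g|\le m^{5s}(s+1)!\,C^k\|f_k\|\le m^{7s}C^k\|f_k\|.$$
Hence, for large $m$,
$$\|f-f_k\|\le\Big(\frac{e\log m}{k}\Big)^k\sum_g|c_g|\le C^km^{-k/(4d)}\|f_k\|\le e^{-5k}\|f_k\|.$$
This implies (3). ∎

### B. A weight that lowers the leverage

Let $G(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $[-1,1]$. For $0<\delta\le1/2$ define
$$U_\delta(z)=\frac k\delta\int_{1-\delta}^1G(z/r)\,dr,\qquad v_\delta(x)=e^{-U_\delta(|x|)},\qquad\beta=\frac{4k}{\sqrt\delta}.$$
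The gradient of $z\mapsto G(z/r)$ has length $|z^2-r^2|^{-1/2}\le\sqrt2\,\big||\operatorname{Re}z|-r\big|^{-1/2}$. Integrating in $r$ shows that $U_\delta$ is $\beta$-Lipschitz on $\mathbb C$. It vanishes on $[-1+\delta,1-\delta]$. So $v_\delta=1$ for $|x|\le1-\delta$, and $v_\delta\ge e^{-4k\sqrt\delta}\ge e^{-3k}$ on the unit ball.

For $q\in\mathcal P_k$ and a unit vector $\theta$, the function $\log|q(z\theta)|-U_\delta(z)$ is subharmonic and bounded above off $[-1,1]$. The maximum principle gives the weighted Bernstein–Walsh inequality (compare [18])

$$|q(z\theta)|\le\|v_\delta q\|\,e^{U_\delta(z)},\qquad z\in\mathbb C.\tag{14}$$

**Lemma 4.** *Under Assumptions 1 and 2, let $v=v_\delta$ and $\alpha=Ck^d/\sqrt\delta$. Then $\|vf\|^2\le\alpha P(vf)^2$ for all $f\in\mathcal V$. Except with probability $\alpha e^{-n/\alpha}$, we also have $\|vf\|\le2\max_j|f(x_j)|$ for all $f\in\mathcal V$.*

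*Proof.* Let $q\in\mathcal P_k$. By (14) and Cauchy's estimate on discs of radius $1/\beta$, the radial derivative of $vq$ is at most $4\beta\|vq\|$. Bernstein's derivative inequality states that $\|h'\|\le k\|h\|$ for a trigonometric polynomial $h$ of degree $k$. It bounds the angular derivatives of $vq$ by $k\|vq\|$. Applied on segments where $v=1$, it also bounds the gradient on $|x|\le1/4$ by $4k\|vq\|$.

Partition $|x|\le1/4$ into cells of size $c/k$. Partition the rest of the ball into products of radial intervals of length about $c/\beta$ and spherical cells of size $c/k$. Using Voronoi cells of maximal separated sets, each cell has probability at least $1/\alpha$. On each cell, $vq$ oscillates by at most $\|vq\|/4$.

For $f\in\mathcal V$, (3) provides $q$ with $\|v(f-q)\|\le e^{-k}\|vf\|$. As $k\ge3$, the oscillation of $vf$ on each cell is at most $\|vf\|/2$. Thus $|vf|\ge\|vf\|/2$ on some whole cell. This proves the first claim after enlarging $C$. It proves the second whenever every cell contains an instance. ∎

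Taking $\delta=k^{-2}$ shows that $K\le Ck^{d+1}\le Cm^2$ under Assumptions 1 and 2.

## Appendix C: Proof of the probability bound in $\mathbb R^d$

*Proof of Theorem 1(a).* Apply Lemma 1 with $W=\mathcal V$ and $\alpha=K$. We can take $m'=m$, because $\mathcal V$ contains the constants. This gives

$$1_{\mathcal A}L\in\mathcal E((1+\eta)m/2,C),\qquad\Pr(\mathcal A^c)\le e^{-cn/K}.\tag{15}$$

Summing over the independent bags proves (a). ∎

*Proof of Theorem 1(b).* Since $K\ge m$, Lemma 2 applies and gives $L\in\mathcal E(Cm^2\log n,C(1+\kappa))$. Let $B=C'(1+Km^2\log n/n)$ with $C'$ large. By the Cauchy–Schwarz inequality and the condition on $n$,
$$\mathbb E[e^{L/B}1_{\mathcal A^c}]\le\exp\Big(-\frac{cn}{2K}+\frac{Cm^2\log n}B\Big)\le e^{-cn/(4K)}\le n^{-4}\le\frac\eta B.$$
Together with (15), this yields $L\in\mathcal E((1+3\eta)m/2,B)$. ∎

*Proof of Theorem 1(c).* The condition on $n$ forces $n$ to be large. If $n\ge m^5$, the proof of (b) applies with $K\le Cm^2$ and gives $B\le C$. So assume that $n\le m^5$ and that $m$ is large. It suffices to prove (15) with $m^{1+1/(2d)}$ in place of $K$, because the proof of (b) then applies unchanged.

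Take $v=v_\delta$ with $\delta=\varepsilon^2/k$, where $\varepsilon$ is a small constant. Lemma 4 holds with $\alpha\le Cm^{1+1/(2d)}/\varepsilon$. Let $\mathcal A$ be the intersection of the events in Lemma 1 for $W=v\mathcal V$, Lemma 2 for $t=n$, and Lemma 4. Then $\Pr(\mathcal A^c)\le e^{-cn/\alpha}$.

On $\mathcal A$ we have $\|v\hat f\|\le Cn^3$, and so $\|\hat f\|\le Cn^3e^{4\varepsilon\sqrt k}$. By (3), some $q\in\mathcal P_k$ is within $1/(4n)$ of $\hat f$. By (14),
$$|q(z\theta)|\le Cn^3e^{12\varepsilon\sqrt k}\quad\text{for }|z-1|\le2\delta.$$
Expand $q(z\theta)$ in powers of $z-1$. The first $C_0(\varepsilon\sqrt k+\log n)$ terms approximate $q$ within $1/(4n)$ on the shell $1-\delta\le|x|\le1$. Their coefficients are polynomials of degree at most $k$ on the sphere, and these form a space of dimension at most $C_0k^{d-1}$.

Since $1-v$ vanishes off the shell, there is a net for (8) with
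$$\log|\mathcal N|\le C_1k^{d-1}(\varepsilon\sqrt k+\log n)^2.$$
The constants $C_0,C_1$ do not depend on $\varepsilon$. So the right side is at most $\eta m$ for small $\varepsilon$ and large $m$. Now (8) and Lemma 1 give $1_{\mathcal A}L\in\mathcal E((1+4\eta)m/2,C)$. ∎

## Appendix D: Proof of the probability bound on an interval

To obtain the dependence on $a$ in (5), we need a version of Lemma 4 that tolerates empty cells.

**Lemma 5.** *Let $d=1$, let Assumption 1 hold, and let $0<\tau\le cn$ and $\beta=4k/\sqrt\delta\le cn$. Except with probability $ne^{-\tau}$,*
$$\|v_\delta q\|\le e^{C+C\tau\beta/n}\max_j|q(x_j)|\quad\text{for all }q\in\mathcal P_k.$$

*Proof.* Divide $[-1,1]$ into equal cells of length $h\in[1/(200\beta),1/(100\beta)]$. Let $s=\lceil2b\tau/(nh)\rceil$. For small $c$ we have $4sh\le2$ and $nh\ge6b$. The probability that some run of $4s$ consecutive cells contains $2s$ empty cells is at most
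$$(2/h)\,2^{4s}e^{-nsh/b}\le ne^{-\tau}.$$

Suppose there is no such run, and let $x_0$ maximize $|v_\delta q|$. Take a run containing $x_0$ and use every other occupied cell. This gives $s$ instances that are $h$-separated and lie within $4sh$ of $x_0$. The absolute values of their Lagrange polynomials at $x_0$ sum to at most
$$\sum_{i=1}^s\frac{(4s)^{s-1}}{(i-1)!\,(s-i)!}\le(8e)^s.$$
By (14), $|q(z)|\le|q(x_0)|e^{\beta|z-x_0|}$. Apply Cauchy's estimate for $q^{(s)}$ on discs of radius $s/\beta$. The interpolation remainder at $x_0$ is at most
$$(4h\beta e^{1+4h\beta})^s|q(x_0)|\le|q(x_0)|/2.$$
Hence $\|v_\delta q\|\le|q(x_0)|\le2(8e)^s\max_j|q(x_j)|$. ∎

*Proof of Theorem 2.* We show that
$$L\in\mathcal E\big((1+2\eta)m/2+C\kappa^2,\ C(1+\kappa\log m)\big).$$
By Lemma 3(i), Assumption 2 holds, so $K\le Cm^2$. Fix a large $m_0$. If $n\ge\max(m,m_0)^5$, the proof of Theorem 1(b) gives the claim. If $m<m_0$ and $n<m_0^5$, then $\kappa\ge c$ and Lemma 2 gives it.

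It remains to treat $m\ge m_0$ and $2m\le n\le m^5$. Let $t\ge0$ and $\tau=t+2\log n$. We prove that, with probability at least $1-Ce^{-t}$,

$$L\le(1+\eta)\frac{m+1}2+C\big(\kappa^2+\kappa\tau\log n+\log^3n+t\big).\tag{16}$$

The claim then follows, because $\kappa\log^2n\le\kappa^2+\log^4n$ and $\log^4n=o(m)$.

Let $c_1$ be a small constant. If $\tau\ge c_1n$ or $m\ge c_1n$, then $m^2\le C(\kappa\tau+\kappa^2)$, and (16) follows from (10). Otherwise put
$$\delta_0=C_0\Big(\frac{m^2}{n^2}+\frac\tau n\Big)\le\frac12,\qquad\delta_1=C_1\frac{m^2\tau^2}{n^2}.$$
Here $C_0,C_1$ are large constants, fixed before $c_1$. Choose $k=\lceil Cm\rceil$ so that, by (11) and Lemma 3(i), $\hat f$ is within $1/(4n)$ of some $q\in\mathcal P_k$.

*Interior part.* Let $v=v_{\delta_1}$ if $\delta_1\le1/2$, and let $v=0$ otherwise. In the first case Lemma 4 gives $\alpha\le Cn/(\sqrt{C_1}\,\tau)$, so Lemma 1 applies. In both cases, except with probability $2e^{-t}$,
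$$\sup_{v\mathcal V}F\le(1+\eta)(m+1)/2+Ct.$$

*Boundary part.* The set $\{v<1\}$ is covered by the end piece $\{1-|x|\le\delta_0\}$ and the pieces
$$\{\delta\le1-|x|\le4\delta\},\qquad\delta=2^i\delta_0\le\min(\delta_1,1/2),\quad i\ge0.$$
Assign the scale $\delta_0$ to the end piece. There are $O(\log n)$ scales. By Lemma 5 and (11), except with probability $Ce^{-t}$, every scale satisfies
$$\log\|v_\delta q\|\le C\Big(\frac{\tau m}{n\sqrt\delta}+\log n\Big)\le C(m\sqrt\delta+\log n).$$
The second inequality uses $\delta\ge\tau/n$.

Each piece consists of two intervals of length at most $3\delta$. By (14), $\log|q|\le C(m\sqrt\delta+\log n)$ on the disc of radius $6\delta$ about the midpoint of either interval. So a Taylor polynomial of degree $C(m\sqrt\delta+\log n)$ approximates $q$ within $1/(4n)$ on that interval. On all pieces except the end piece, $v_\delta=1$, and so $|q|\le\|v_\delta q\|$ there.

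Cover these Taylor polynomials piece by piece, and multiply by $1-v$. This gives a net for (8) with
$$\log|\mathcal N|\le C(m\sqrt{\delta_0}+\log n)^2+C\sum_\delta(m\sqrt\delta+\log n)\Big(\frac{\tau m}{n\sqrt\delta}+\log n\Big).$$
We have $m^2\delta_0=C_0(\kappa^2+\kappa\tau)$ and $\sum_\delta m\sqrt\delta\le Cm\sqrt{\delta_1}\le C\kappa\tau$. Hence
$$\log|\mathcal N|\le C(\kappa^2+\kappa\tau\log n+\log^3n).$$
Now (8) gives (16). ∎

## Appendix E: Proof of the exact radius

Here "w.h.p." means with probability tending to one as $m\to\infty$. Let $\mu$ be the value (6) for the bag under consideration. For polynomial features, the map $J$ of Lemma 3 is the identity. The outline is:

- construct a potential $U$ that describes polynomials bounded at the instances;
- show that a spike at $x_j$ has height at most about $U(x_j)$;
- construct spikes that nearly attain these heights simultaneously;
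- add an interior function that contributes $m/2$.

### A. The potential

Let $n\le m^2$ and let $k\asymp m$ be an integer. Let $\nu_+\asymp\nu_-$ satisfy $m\ll\nu_\pm\le C\min(n,m^{1.6})$. Put
$$H=m^2/\nu_+,\qquad\Delta=H^{2/3},\qquad\delta_\pm=k^2/(8\nu_\pm^2).$$
Thus $cm^{0.4}\le H=o(m)$. We call $\{1-x\le\delta_+\}$ and $\{1+x\le\delta_-\}$ the *end zones*.

For $0\le s\le k$, let $\sigma_s$ and $G_s$ be the arcsine law and the Green function of
$$I_s=\Big[-1+\frac{s^2}{8\nu_-^2},\ 1-\frac{s^2}{8\nu_+^2}\Big].$$
Put $\sigma=\int_0^k\sigma_s\,ds$ and $U=\int_0^kG_s\,ds$. The measure $\sigma$ approximates the constrained equilibrium measure of [10], [11]. Representations by such mixtures are studied in [19].

The measure $\sigma$ has mass $k$, and $\int\log|z-y|\,d\sigma(y)=\gamma+U(z)$ for a constant $\gamma$. The function $U$ is nonnegative, vanishes on $I_k$, and satisfies $|U(z)-U(z')|\le Ck|z-z'|^{1/2}$. Direct integration gives, uniformly for $0\le x<1$,

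$$\sigma'(x)=(1+o(1))\,\nu_+\sqrt{\frac2{1+x}}\;\frac2\pi\arcsin\min\Big(1,\sqrt{\frac{\delta_+}{1-x}}\Big),\tag{17}$$

$$U(x)=(1+o(1))\frac{k^2}{2\nu_+}\,\zeta\Big(\frac{1-x}{\delta_+}\Big),\qquad\zeta(y)=\int_0^1(s^2-y)_+^{1/2}ds.\tag{18}$$

The symmetric formulas hold for $x\le0$. In particular $\sigma'\le Cn$, and $\sigma'=(1+o(1))\nu_\pm$ on the end zones. Also $\|U\|\le CH$. Since $\int_0^1\zeta=1/6$, the integral of $U$ over each end zone is $(1+o(1))k^4/(96\nu_\pm^3)$.

Partition $[-1,1]$ into intervals, called *blocks*, whose $\sigma$-masses are integers between $\log^2m$ and $3\log^2m$. Call a set $S$ *admissible* if it is $n^{-3}$-separated and has exactly $\sigma(I)$ points in each block $I$. For admissible $S$, the polynomial $\omega(x)=\prod_{y\in S}(x-y)$ satisfies

$$|\omega(x)|=\operatorname{dist}(x,S)\exp\big(\gamma+U(x)+O(\log^3m)\big),\qquad|x|\le1.\tag{19}$$

To see this, note that the counting function of $S$ differs from the distribution function of $\sigma$ by at most $3\log^2m$. The function $y\mapsto\log\max(|x-y|,n^{-4})$ has variation $O(\log m)$. Its sum over $S$ and its integral against $\sigma$ therefore differ by $O(\log^3m)$. Removing the truncation changes the integral by $o(1)$ and affects at most one term of the sum. Powers of $n$ are absorbed in the error term, which proves (19).

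For any bounded sampling density, the instances are w.h.p. $n^{-3}$-separated and at distance at least $n^{-2}$ from $\pm1$.

### B. Upper bound

We show that $L\le(1+O(\eta))\mu$ w.h.p. For $n\ge m^{1.6}$ this follows from Theorem 2. So let $n\le m^{1.6}$, and take
$$k=\lceil(1+\eta)m/2\rceil+2,\qquad\nu_\pm=(1-\eta)\,np(\pm1).$$
Then $H\asymp\kappa$. By (17), $\sigma'=o(n)$ at distance more than $\sqrt{\delta_\pm}$ from the endpoints. Closer to the endpoints, $p=(1+o(1))p(\pm1)$. Hence $\sigma'\le(1-\eta/2)np$ everywhere. By the binomial Chernoff bound, w.h.p. every block $I$ contains at least $\sigma(I)$ instances. Thus there is an admissible set consisting of instances.

By (11) and Lemma 3(ii), w.h.p. some $q\in\mathcal P_{2k-2}$ satisfies $\|q-\hat f\|\le1$ and $\|q\|\le e^{Cm}$. Markov's derivative inequality gives $\|q'\|\le4k^2\|q\|$. So $q\ge\max q-1$ on an interval of length $e^{-Cm}$. Since $Pe^{\hat f}=1$, it follows that $\max q\le Cm\le n$.

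The polynomial $n-q$ is thus nonnegative on $[-1,1]$. By the theorem of Lukács [15],
$$n-q=r_1^2+(1-x^2)r_2^2,\qquad r_1,r_2\in\mathcal P_{k-1}.$$
By (11), $|r_1|$ and $|r_2|$ are at most $n^C$ at the instances. Lagrange interpolation on the admissible set and (19) give $|r_1|,|r_2|\le\exp(U+O(\log^3m))$ on $[-1,1]$. The maximum principle extends this to $\mathbb C$, as in (14). Hence $|q(z)|\le e^{2U(z)+\Delta}$ for $|z|\le2$.

By Cauchy's estimate and the Hölder bound on $U$, we have $|q''|\le e^{2U(x_j)+2\Delta}$ within distance $n^{-2}$ of $x_j$. Move from $x_j$ in a direction in which the linear Taylor term of $q$ is nonnegative. Then $q\ge q(x_j)-1$ on an interval of length $e^{-U(x_j)-\Delta}$. Using $Pe^{\hat f}=1$ again, we obtain
$$\hat f(x_j)\le U(x_j)+2\Delta\quad\text{for all }j.$$

Take the weight $v$ of Appendix D with $t=\log n$. Then $nP(v<1)\le C\kappa\log^2n$, and w.h.p. the number of instances in $\{v<1\}$ obeys a bound of the same order. By (7), w.h.p.
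$$L\le(1+2\eta)\frac m2+\sum_jU(x_j)+C\Delta\kappa\log^2n.$$
The last term is $o(\kappa^2)$. The sum has variance $O(\kappa^3)$ and mean
$$(1+o(1))\sum_\pm np(\pm1)\frac{k^4}{96\nu_\pm^3}=(1+O(\eta))\sum_\pm\frac{m^4}{1536\,n^2p(\pm1)^2}.$$
Chebyshev's inequality completes the upper bound.

### C. Construction of spikes

We allow a general sampling density here, for later use in Theorem 3(b).

**Lemma 6.** *Take the features of Theorem 3. Let $n\le m^2$ instances be i.i.d. from a density $\tilde p\le C$. Let $\rho_+\asymp\rho_-$ and $m\ll\rho_\pm\le Cm^{1.6}$. Suppose that $n\tilde p=(1+o(1))\rho_\pm$ uniformly on $\{1\mp x\le m^2/\rho_\pm^2\}$. Then w.h.p. there is $f\in\mathcal V$ with*
$$\sum_jf(x_j)\ge(1-O(\eta))\sum_\pm\frac{m^4}{1536\rho_\pm^2},\qquad\int_{-1}^1(e^f-1)_+\,dx=o(1/n).$$

*Proof.* Take $k=\lfloor(1-\eta)m/2\rfloor$ and $\nu_\pm=(1+\eta)\rho_\pm$. By (17) and the Chernoff bound, w.h.p. each block $I$ inside an end zone contains at most $\sigma(I)$ instances. Extend the instances in these blocks to an admissible set $S$. This is possible because every block has length at least $c/n$, while the separation condition excludes a total length of at most $2kn^{-3}$.

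Any other block meets the end zones in length $O(\log^2m/\nu_+)$. So $U\le C\sqrt H\log m\le\Delta$ on it. Put $r=e^{-\gamma-3\Delta}\omega$. By (19),
$$|r(x_j)|\le e^{-\Delta}\ \text{ for all }j,\qquad|r(x)|\ge\operatorname{dist}(x,S)\,e^{U(x)-4\Delta},\qquad\|r\|\le e^{CH}.$$

Fix a smooth function $\chi$ with compact support in $(0,1)$ such that $0\le\chi\le(1-\eta)\zeta$ and $\int\chi\ge(1-2\eta)/6$. Define
$$h_0(x)=\sum_\pm\frac{k^2}{2\nu_\pm}\,\chi\Big(\frac{1\mp x}{\delta_\pm}\Big).$$
Jackson's theorem [20] approximates a periodic function $u$ by a trigonometric polynomial of degree $k$ within $C_sk^{-s}\|u^{(s)}\|$. For $u(\theta)=h_0(\cos\theta)$ this error is $O(H^{1-s})$. Taking $s=20$ gives $h\in\mathcal P_k$ with $\|h-h_0\|\le n^{-3}$.

Let $q=h-r^2$. Off the support of $h_0$ we have $q\le n^{-3}$. On the support, (18) gives $U\ge h_0+2cH$, and so $|r|\ge e^{h_0+cH}\operatorname{dist}(x,S)$. Since $ye^{-y^2}\le1$, it follows there that
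$$e^q\le2\min\Big(e^{CH},\frac{e^{-cH}}{\operatorname{dist}(x,S)}\Big).$$
The right side integrates to $O(kHe^{-cH})=o(1/n)$.

Next, $\sum_jq(x_j)\ge\sum_jh_0(x_j)-o(1)$. The latter sum has variance $O(H^3)$ and mean at least $(1-3\eta)\sum_\pm\rho_\pm k^4/(96\nu_\pm^3)$. So $q$ has both required properties w.h.p.

Finally, $q$ has degree at most $(1-\eta)m$, and $\|q\|\le e^m$. By Lemma 3(ii), $f=Jq$ is within $e^{-m}$ of $q$. It therefore has both properties as well. ∎

### D. The interior contribution

Let $n\ge m^{1.4}$. We find w.h.p. a function $w\in\mathcal V$ with $\|w\|\le\eta$ and $F(w)\ge(1-O(\eta))m/2$.

Put $k=\lfloor(1-\eta)m\rfloor$, $\ell=\lceil\eta m\rceil$, $W_0=(1-x^2)^\ell\mathcal P_{k-2\ell}$ and $W=JW_0$. For $q\in W_0$, the function $q(\cos\theta)$ vanishes to order $2\ell$ at $0$ and at $\pi$. Taylor's formula and Bernstein's derivative inequality give
$$|q(\cos\theta)|\le\Big(\frac{ek\theta}{2\ell}\Big)^{2\ell}\|q\|,$$
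and likewise near $\pi$. So the maximum is attained at some $\theta\in[c,\pi-c]$. Within $1/(2k)$ of that point, $|q(\cos\theta)|\ge\|q\|/2$. By Lemma 3(ii), every $f\in W$ therefore satisfies $\|f\|^2\le CmPf^2$. Moreover, $\|f\|$ is at most three times the maximum of $|f|$ on a fixed grid of $O(m)$ points.

Define $\xi$ and $w=\xi^T\psi$ for $W$ as in Lemma 1. Bernstein's tail inequality on the grid shows that $\|w\|\le\eta$ w.h.p. Then
$$F(w)=n|\xi|^2-nP(e^w-1-w)\ge(1-e^\eta/2)\,n|\xi|^2.$$
The variable $n|\xi|^2$ has mean at least $\dim W-1=(1-3\eta)m-O(1)$. Its variance is at most $2\dim W+P|\psi-P\psi|^4/n=O(m)$. The claim follows from Chebyshev's inequality.

### E. Proof of Theorem 3

*Part (a).* Take $w$ as above if $n\ge m^{1.4}$, and $w=0$ otherwise. Take $f$ from Lemma 6, with $\tilde p=p$ and $\rho_\pm=np(\pm1)$, if $n\le m^{1.6}$, and $f=0$ otherwise. Whenever one of the two functions is omitted, the corresponding term of $\mu$ is $o(\mu)$. Thus, w.h.p.,
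$$L\ge F(w+f)\ge F(w)+\sum_jf(x_j)-ne^\eta P(e^f-1)_+\ge(1-O(\eta))\mu.$$
Since $\eta$ is arbitrary, this and the upper bound show that $L/\mu\to1$ in probability.

Appendix D gives $L\in\mathcal E(C\mu,C\mu)$, so $L/\mu$ is uniformly integrable. Hence $\mathbb E|L/\mu-1|\to0$. Apply this, for each $m$, to the bag with the largest value of $\mathbb E|L_i/\mu_i-1|$. The triangle inequality then proves (a).

*Part (b).* Consider a bag with $n=n_*$. Put $t=\log a$ and let $C_2$ be a large constant. If $\kappa t\le C_2(m+\kappa^2)$, then (b) follows from (a). Otherwise put
$$\theta=\sqrt{C_2\kappa/t}<1,\qquad\rho_\pm=\theta np(\pm1).$$
Then $\rho_\pm/m\asymp\sqrt{n/t}\to\infty$. Also $\rho_\pm\le Cm^{3/2}$, because $\kappa t\ge C_2m$.

Let $E$ be the union of the two sets $\{1\mp x\le m^2/\rho_\pm^2\}$. Then $P(E)\le Ct/(C_2n)=o(1)$. Mark each instance in $E$ independently with probability $1-\theta$. For large $C_2$, the probability that no instance is marked is at least $(1-P(E))^n\ge e^{-t/2}$.

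Given this event, the instances are i.i.d. with density proportional to $p\,(1-(1-\theta)1_E)$. This density satisfies the hypotheses of Lemma 6. So, with conditional probability tending to one,
$$L\ge F(f)\ge c\kappa^2/\theta^2=c\kappa t/C_2.$$
As $t\ge1$, it follows that $\Pr(T\ge c\kappa t/C_2)>e^{-t}$ for large $m$. By (a), also $\Pr(T\ge\frac12\sum_i\mu_i)>e^{-t}$. The larger of these two thresholds is at least half their sum, which proves (b). ∎
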